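# An Exact Dependence Condition for the Conceptor Change Point Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conceptor method of Gade and Rodu (2023) tests for a change in a time series with a weighted Kolmogorov–Smirnov CUSUM statistic. Its null limit was derived for $\mathcal S$-mixing sequences, which lie within $\gamma_m$ of a $2m$-dependent sequence except with probability $\delta_m$, under polynomial rates with exponent above four. For distribution functions that are Lipschitz of order $\theta$, we prove that the limit theorem holds for all such sequences if and only if
$$\sum_m\gamma_m^\theta\sqrt{\frac{\log m}{m}}<\infty\qquad\text{and}\qquad\sum_m\delta_m<\infty .$$
If either series diverges, the normalized statistic can tend to infinity although no change is present. If both converge, the limit holds for the Chibisov–O'Reilly weights of the independent theory. For weights bounded away from zero, the moving block bootstrap is also valid with every block length $L\to\infty$, $L=o(T)$.

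## 1 Introduction

An offline change point test asks whether a fully observed series kept the same distribution throughout. Gade and Rodu (2023) use echo state networks and conceptors to reduce a multivariate series to similarity scores $S_1,\dots,S_T$. Writing $F_t$ for the distribution function of $S_t$, they test
$$H_0:F_1=\dots=F_T\qquad\text{against}\qquad H_A:F_1=\dots=F_\tau\ne F_{\tau+1}=\dots=F_T\ \text{ for some }\tau .$$
Their main theorem gives the null limit of the test statistic when the scores are stationary and $\mathcal S$-mixing with rate exponent $A>4$. This paper determines exactly how much dependence that theorem can tolerate.

### 1.1 Empirical Processes of Dependent Data

Weighted CUSUM statistics for independent data are treated by Csörgő and Horváth (1997). The restriction $A>4$ comes from the strong approximation of Berkes, Hörmann and Schauer (2009).

Under other notions of dependence, the usual threshold for the empirical central limit theorem is the rate $1/m$. Rio (2000) and Bücher (2015) assume strong mixing coefficients of order $m^{-1-\epsilon}$. Dedecker, Kroll, Merlevède and Wendler (2026) pass from the ordinary to the sequential process under a condition which, for bounded classes, is summability of those coefficients. The closest result for non-mixing sequences is due to Dedecker, Merlevède and Rio (2013). They obtain a Kiefer approximation when coefficients built from indicators of half lines are $O(m^{-1-\epsilon})$, and they show that it can fail at the boundary.

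For a single adapted partial sum, a threshold at $m^{-1/2}$ is familiar from Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). Cuny (2014) extends that theory to certain Banach spaces. The present setting involves the supremum norm and has no filtration, and both thresholds appear in it together.

### 1.2 $\mathcal S$-Mixing

The following definition is due to Berkes et al. (2009). Throughout, $\gamma_m>0$ and $\delta_m\ge0$ are nonincreasing and tend to zero.

**Definition 1.** A sequence $(S_t)_{t\in\mathbb Z}$ is *$\mathcal S$-mixing with rates $(\gamma_m,\delta_m)$* if there are random variables $S_{tm}$ with two properties.

1. $P(|S_t-S_{tm}|\ge\gamma_m)\le\delta_m$ for all $t$ and $m\ge1$.
2. The vectors $(S_{tm_i})_{t\in I_i}$, $i\le r$, are independent whenever any two of the integer intervals $I_i,I_j$ are separated by more than $m_i+m_j$.

The positive results below use the second property only with $m_1=\dots=m_r$. They need no representation of $S_t$ as a function of independent variables.

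## 2 Methodology

### 2.1 Change Point Statistic

Let $\hat F_{a:b}$ be the empirical distribution function of $S_a,\dots,S_b$, and put
$$K_T=\max_{1\le t<T}\frac{t(T-t)}{T^2\,q(t/T)}\sup_s\big|\hat F_{1:t}(s)-\hat F_{(t+1):T}(s)\big| .$$
Call $q$ *admissible* if it is positive and continuous on $(0,1)$, nondecreasing near $0$, nonincreasing near $1$, and
$$\int_0^1\frac1{u(1-u)}\exp\Big\{-\frac{c\,q^2(u)}{u(1-u)}\Big\}\,du<\infty\qquad\text{for all }c>0. \tag{1}$$
The weight $\max\{\sqrt{u(1-u)},\kappa\}$ of Gade and Rodu is admissible for $\kappa>0$. So is $(u(1-u))^\nu$ for $0\le\nu<1/2$.

### 2.2 Moving Block Bootstrap

Critical values come from the circular version (Politis and Romano, 1992) of the block bootstrap of Künsch (1989). The scores are placed on a circle, and blocks of length $L$ are drawn with independent uniform starting points. The blocks are concatenated and cut to length $T$. The statistic of the resulting series is denoted $K_T^*$, and $P^*$ denotes probability given the data.

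## 3 Theory

### 3.1 Limiting Distribution Under the Null Hypothesis

Let $w(x)=\sup_s\{F(s+x)-F(s)\}$ be the modulus of continuity of the common distribution function $F$.

**Theorem 1.** *Let $(S_t)$ be strictly stationary with continuous $F$, and $\mathcal S$-mixing with rates satisfying*
$$\sum_{m\ge1}\Big(w(\gamma_m)\sqrt{\frac{\log m}{m}}+\delta_m\Big)<\infty. \tag{2}$$
*Then the limit $\Gamma(s,s')=\lim_n\sum_{|k|\le n}\operatorname{Cov}(\mathbf 1\{S_0\le s\},\mathbf 1\{S_k\le s'\})$ exists. The process $T^{-1/2}\sum_{t\le uT}(\mathbf 1\{S_t\le s\}-F(s))$ converges weakly in $\ell^\infty(\mathbb R\times[0,1])$ to a tight centered Gaussian process $\mathcal G$ with covariance $(u\wedge u')\Gamma(s,s')$. For every admissible $q$,*
$$\sqrt T\,K_T\xrightarrow{D}\Lambda_q:=\sup_{0<u<1}\sup_s\frac{|\mathcal G(s,u)-u\,\mathcal G(s,1)|}{q(u)}, \tag{3}$$
*and $\Lambda_q$ is almost surely finite.*

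The process in (3) has covariance $(u\wedge u'-uu')\Gamma(s,s')$. The term $-uu'$ is missing from the statement in Gade and Rodu (2023), although their proof constructs the tied-down process.

### 3.2 Necessity of the Dependence Condition

**Theorem 2.** *Let $0<\theta\le1$, and suppose that $\sum_m(\gamma_m^\theta\sqrt{\log m/m}+\delta_m)=\infty$. There is a sequence $S_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)\in[0,1]$, with i.i.d. $\varepsilon_t$, that is $\mathcal S$-mixing with rates $(\gamma_m,\delta_m)$, has $F$ Lipschitz of order $\theta$, and satisfies $\sqrt TK_T\to\infty$ in probability for every admissible $q$.*

Theorems 1 and 2 give the equivalence in the abstract. For power rates it reads as follows.

**Corollary.** *Let $\gamma_m=m^{-a/\theta}$ and $\delta_m=m^{-b}$ with $a,b>0$. Then (3) holds for all stationary $\mathcal S$-mixing sequences with these rates and with $F$ Lipschitz of order $\theta$ if and only if $a>1/2$ and $b>1$.*

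For $\theta=1$, Gade and Rodu require $a=b>4$. For $\theta<1$ they print $\gamma_m=m^{-A\theta}$, where $m^{-A/\theta}$ appears to be intended. With the printed rate, the conclusion holds exactly when $A>1$ and $A\theta^2>1/2$.

The range $1/2<a\le1$ contains simple sequences beyond the $1/m$ threshold. With i.i.d. fair bits $\varepsilon_t$, let
$$S_t=\varepsilon_t/2+\sum_{k\ge2}2^{-k}\varepsilon_{t-3^k}.$$
Then $S_t$ is uniform, and truncation gives $\delta_m=0$ and $\gamma_m=O(m^{-a})$ with $a=\log2/\log3\approx0.63$. So Theorem 1 applies.

This sequence is not strongly mixing, since $\varepsilon_0$ is a digit of $S_0$ and of every $S_{3^k}$, $k\ge2$. Also, for $3^{k-1}<n\le3^k$, the probability of $\{S_n\le2^{-k}\}$ given $(S_t)_{t\le0}$ is either $0$ or $2^{1-k}$. Hence the coefficients of Dedecker et al. (2013) are at least of order $n^{-a}$ and are not summable.

### 3.3 Consistent Quantile Estimation

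**Theorem 3.** *Under the assumptions of Theorem 1, let $q$ be admissible with $\inf q>0$, and let $L\to\infty$ and $L/T\to0$. Then the conditional law of $\sqrt TK_T^*$ converges weakly, in probability, to the law of $\Lambda_q$. If $\Gamma\not\equiv0$, the $p$-value $P^*(K_T^*>K_T)$ is asymptotically uniform.*

All proofs are in the supplement.

## 4 Discussion

The two rates in Definition 1 play different roles. Rare large errors can create long runs of equal values, which forces $\sum\delta_m<\infty$. Small errors matter only when an observation is near the threshold $s$, and its approximation already reveals this. That gives the threshold $m^{-1/2}$, and the supremum over $s$ costs the factor $\sqrt{\log m}$.

Condition (2) is necessary for the class of sequences with given rates, not for each sequence in it. As in Gade and Rodu (2023), the assumptions are placed on the scores. Theorem 3 resamples the scores, whereas their algorithm resamples the raw series and reruns the networks. That version of the bootstrap is not analyzed here.

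## References

- Berkes, I., Hörmann, S. and Schauer, J. (2009). Asymptotic results for the empirical process of stationary sequences. *Stochastic Process. Appl.* 119, 1298–1324.
- Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.
- Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab.* 28, 1028–1037.
- Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.
- Cuny, C. (2014). Limit theorems under the Maxwell–Woodroofe condition in Banach spaces. arXiv:1403.0772.
- Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
- Dedecker, J., Merlevède, F. and Rio, E. (2013). Strong approximation results for the empirical process of stationary sequences. *Ann. Probab.* 41, 3658–3696.
- Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.
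- Gade, N. D. and Rodu, J. (2023). Change point detection with conceptors. arXiv:2308.06213.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24, 234–248.
- Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* 17, 1217–1241.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, Article 15.
- Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28, 713–724.
- Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33, 798–815.
- Politis, D. N. and Romano, J. P. (1992). A circular block-resampling procedure for stationary data. In *Exploring the Limits of Bootstrap*. Wiley.
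- Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer.
- Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20, 847–856.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107, 467–492.

---

# SUPPLEMENTARY MATERIAL

## Proofs

Theorem 1 rests on four lemmas. Lemma 1 bounds covariances. Lemma 2 shows that the number of observations in an interval has a sub-Gaussian lower tail, up to a remainder common to all intervals. Lemma 3 chains these bounds from the left and from the right, so that no upper tail is needed. Lemma 4 adds the maximum over time. Four standard results, Facts A–D, are stated at the end.

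Assume (2). Put $U_t=F(S_t)$, $U_{tm}=F(S_{tm})$, $g_m=w(\gamma_m)$ and $\chi_{tm}=\mathbf 1\{|U_t-U_{tm}|>g_m\}$. Then $U_t$ is uniform and $E\chi_{tm}\le\delta_m$. Almost surely $\mathbf 1\{S_t\le s\}=\mathbf 1\{U_t\le F(s)\}$ for all $s$, so we may work with $U_t$.

A *block* is an interval of integers. Blocks are *$m$-separated* if at least $3m$ sites lie between any two of them. For such blocks the vectors $(U_{tm})_{t\in B}$ are independent.

For finite $A\subset\mathbb Z$, $x\in[0,1]$ and an open interval $J\subset(0,1)$, possibly empty, define
$$R_A(x)=\sum_{t\in A}(\mathbf 1\{U_t\le x\}-x),\qquad X_A(J)=\sum_{t\in A}(|J|-\mathbf 1_J(U_t)).$$
Write $R_n=R_{[1,n]}$, $\|\cdot\|$ for the supremum over $x$, and $\|\cdot\|_d$ for the $L^d(P)$ norm. Constants $C$ depend only on the sequence and its approximations.

Let $\rho_m=g_m+\delta_m$ and $b_j=2^{j/2}\rho_{2^j}$. By (2) and monotonicity,
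$$\sum_j\sqrt{j+1}\,b_j<\infty,\qquad\sum_j2^j\delta_{2^j}<\infty,\qquad\sqrt m\,\rho_m\to0,\qquad m\delta_m\to0. \tag{4}$$
Let $\psi(y)=y\sum_{m>y/2}\delta_m/m$, a bounded function. Suppose that $y_k\ge y\ge1$ and that any two of the $y_k$ differ by a factor of at least $2^{1/4}$. Then
$$\sum_k\delta_{\lceil y_k\rceil}\le C\psi(y)/y,\qquad\sum_k\psi(y_k)\le C\sum_{m>y/2}\delta_m. \tag{5}$$
The first bound follows from $\delta_M\le2\sum_{M/2<m\le M}\delta_m/m$, and the second by exchanging the sums.

Let $c_k(J)=\operatorname{Cov}(\mathbf 1_J(U_0),\mathbf 1_J(U_k))$ and $V(J)=\sum_{k\in\mathbb Z}|c_k(J)|$. Thus $EX_A(J)^2\le|A|V(J)$ for every finite $A$. The use of an auxiliary measure in the next lemma follows Viennet (1997) and Dedecker et al. (2013).

**Lemma 1.** *There is a finite measure $Q$ on $[0,1]$ such that, for all $J$ and all integers $i\ge0$,*
$$V(J)\le C\Big(2^i|J|+Q(J)+\Big(\sum_{j\ge i}b_j\Big)^2\Big).$$

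*Proof.* Fix $m=2^j$ and the $m$-separated blocks $A=[1,m]$ and $B=[4m+1,9m]$. Put $I_t=\mathbf 1_J(U_t)$. Let $\epsilon_k=\operatorname{sign}c_k(J)$ for $4m\le k<8m$, and $\epsilon_k=0$ otherwise. Then
$$m\sum_{4m\le k<8m}|c_k(J)|=\sum_{t\in A,\,v\in B}\epsilon_{v-t}\operatorname{Cov}(I_t,I_v).$$

Let $I'_t=\mathbf 1_J(U_{tm})$. Let $\tilde I_t=I_t$ if $\chi_{tm}=0$, and $\tilde I_t=I_t'$ otherwise. Comparing the products and the means separately gives
$$|\operatorname{Cov}(I_t,I_v)-\operatorname{Cov}(\tilde I_t,\tilde I_v)|\le2E[(\chi_{tm}+\chi_{vm})(I_t+\tilde I_t)]+\delta_m|J|.$$
As a function of $J$, the right side is a measure of mass at most $9\delta_m$. Let $Q_j$ be $m^{-1}$ times the sum of these measures over $A\times B$. By (4), $Q=\sum_jQ_j$ is finite.

Write $\tilde I_t=I_t'+e_t$. Then $|e_t|\le H_t$, where $H_t$ indicates that $U_{tm}$ is within $g_m$ of an endpoint of $J$. We have $EH_t\le8\rho_m$ and $E|I_t-I_t'|\le9\rho_m$. Since $H_t$ is a function of $U_{tm}$, independence gives $|\operatorname{Cov}(e_t,e_v)|\le128\rho_m^2$ on $A\times B$.

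For $v\in B$, the variable $Z_v=\sum_{t\in A}\epsilon_{v-t}(I'_t-EI'_t)$ is independent of $H_v$. With $V_j=\sum_{|k|<8m}|c_k(J)|$, it follows that
$$|\operatorname{Cov}(Z_v,e_v)|\le E|Z_v|\,EH_v\le8\rho_m\big(\sqrt{mV_j}+18m\rho_m\big).$$
The terms $\operatorname{Cov}(e_t,I'_v)$ are treated in the same way, summing over $v$ first. Since $\operatorname{Cov}(I_t',I_v')=0$, we obtain
$$\sum_{4m\le k<8m}|c_k(J)|\le Q_j(J)+C\big(b_j\sqrt{V_j}+b_j^2\big).$$
Sum over $i\le j\le N$, and use $|c_k(J)|\le|J|$ for the smaller lags. With $\beta=\sum_{j\ge i}b_j$,
$$V_N\le2^{i+3}|J|+2Q(J)+C\beta\sqrt{V_N}+C\beta^2 .$$
Solve for $V_N$ and let $N\to\infty$. ∎

The next proof uses the nondecreasing convex function $\phi(x)=\sum_{k\ge3}(x^+)^k/k!$. It satisfies $e^x\le1+x+x^2/2+\phi(x)$ for all $x$, and $\phi(x)\le(x^+)^3$ for $x\le1$.

Suppose that $Y_1,\dots,Y_k$ are bounded and independent with $EY_i\le0$, and that both $\sum EY_i^2$ and $\sum E\phi(Y_i)$ are at most $v\le1$. Then, with an absolute constant,
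$$E\phi\Big(\sum Y_i\Big)\le\sum E\phi(Y_i)+Cv^{3/2}. \tag{6}$$
Indeed, $\phi''(x)=e^{x^+}-1$, so $\phi''(x+y)\le\phi''(y)+\phi''(x)(1+\phi''(y))$. Taylor's formula then gives
$$\phi(x+y)\le\phi(x)+\phi'(x)y+\phi(y)+\phi''(x)\big(y^2/2+\phi(y)\big).$$
Let $f_i=E\phi(Y_1+\dots+Y_i)$. The positive part of each partial sum has second moment at most $v$, and $\phi''(x)=x^++(x^+)^2/2+\phi(x)$. Hence
$$f_i\le f_{i-1}+E\phi(Y_i)+(2\sqrt v+f_{i-1})\,E\big(Y_i^2/2+\phi(Y_i)\big).$$
Iterating gives $f_k\le e^{3v/2}(\sum E\phi(Y_i)+3v^{3/2})$, which implies (6).

Sub-Gaussian lower tails are classical for independent nonnegative summands (see Maurer, 2003). We carry this property through all scales of dependence. The averaging over shifts below is related to the fractional covers of Janson (2004).

**Lemma 2.** *Let $0<h\le\min(1,\sigma^2)$, and suppose that $\sqrt m\,g_m\le\sigma$ for all $m\ge1/h$. Let $\mathcal J$ be a family of open intervals, closed under taking open subintervals, on which $|J|\le h$ and $V(J)\le\sigma^2$. For every $A\subset\mathbb Z$ with $|A|=n$ and every $p\ge1$, there is a random variable $D\ge0$ with*
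$$ED\le C\sigma\sqrt{np}\;\psi\big(\sigma\sqrt{n/p}/h\big)$$
*such that, for all $A'\subset A$ and $J\in\mathcal J$,*
$$E\exp\big\{c\,\sigma^{-1}\sqrt{p/n}\,(X_{A'}(J)-D)\big\}\le e^{Cp}.$$
*The constants $c,C>0$ are absolute.*

*Proof.* Relabel $A$ in increasing order as $1,\dots,n$. This preserves the marginals, the variance bound and the independence of $m$-separated blocks. Stationarity is not used otherwise. Fix $A'$, and within this proof write $X_B$ for $X_{B\cap A'}$. None of the remainders constructed below depends on $A'$ or $J$.

If $nh\le4\sigma\sqrt{np}$, take $D=0$ and use $X_{A'}(J)\le nh$. Otherwise put $\bar\ell=n/p$ and $\ell_0=\sigma\sqrt{\bar\ell}/h$, so that $1/h\le\ell_0\le\bar\ell/4$. Let $\ell_i=2^i\ell_0$, and choose $N$ with $\bar\ell/2<\ell_N\le\bar\ell$.

*Step 1: decoupling.* Let $\mathcal B$ be a family of $m$-separated blocks, each carrying an integrable variable $D_B\ge0$. Let $E_B$ be conditional expectation given $(U_{tm})_{t\in B}$. Put $\chi_B=\sum_{t\in B}\chi_{tm}$ and
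$$D(\mathcal B)=\sum_{B\in\mathcal B}\big(\chi_B+E_B[\chi_B+D_B]\big).$$
Let $J'$ and $J''$ be $J$ shortened at both ends by $g_m$ and by $2g_m$. Then
$$\mathbf 1_J(U_t)+\chi_{tm}\ge\mathbf 1_{J'}(U_{tm})\ge\mathbf 1_{J''}(U_t)-\chi_{tm}.$$
Apply $E_B$ to the second inequality and sum over $t$. This gives
$$\sum_{B\in\mathcal B}X_B(J)-D(\mathcal B)\le4g_m\sum_{B\in\mathcal B}|B|+\sum_{B\in\mathcal B}Y_B, \tag{7}$$
where $Y_B=E_B[X_B(J'')-\min\{D_B,X_B(J'')^+\}]$. The $Y_B$ are bounded and independent. By Jensen's inequality, for $\lambda>0$,
$$EY_B\le0,\qquad EY_B^2\le\sigma^2|B|,\qquad E\phi(\lambda Y_B)\le E\phi\big(\lambda(X_B(J'')-D_B)\big). \tag{8}$$

*Step 2: induction over scales.* Let $a\le1/8$ be a small absolute constant. For $0\le i\le N$ we find numbers $\lambda_i,d_i$ and $\tau_i\le a^2$ such that each block $B$ with $|B|\le\ell_i$ has a remainder $D_B\ge0$ satisfying
$$ED_B\le d_i|B|,\qquad E\phi\big(\lambda_i(X_B(J)-D_B)\big)\le\tau_i|B|/\bar\ell\quad\text{for all }J\in\mathcal J. \tag{9}$$
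For $i=0$ take $D_B=0$ and $\lambda_0=a/(\sigma\sqrt{\bar\ell})$. Since $\lambda_0X_B(J)\le\lambda_0\ell_0h=a$, we have $\phi(\lambda_0X_B)\le a\lambda_0^2X_B^2$. So (9) holds with $d_0=0$ and $\tau_0=a^3$.

Assume (9) for some $i<N$, and set
$$\eta_i=2^{-i/12}+2^{-(N-i)/12},\qquad m=m_i=\lceil\eta_i\ell_i\rceil,\qquad\ell=\lfloor\ell_i\rfloor,\qquad\beta=1+3m/\ell .$$
Then $m_i\ge2^{11i/12}\ell_0$ and $\beta\le1+12\eta_i$.

Let $G$ be a block with $|G|\le\ell_{i+1}$. Consider the periodic pattern of blocks of length $\ell$ and gaps of length $3m$. For each of its $\ell+3m$ shifts $z$, let $\mathcal B_z$ consist of the intersections of its blocks with $G$, with the remainders from (9). Each site is covered by a fraction $1/\beta$ of the shifts.

Define the new remainder by $D_G=\beta\operatorname{avg}_zD(\mathcal B_z)$. Then $ED_G\le d_{i+1}|G|$ with $d_{i+1}=d_i+2\delta_{m_i}$. By (7),
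$$X_G(J)-D_G\le4g_m|G|+\beta\operatorname{avg}_z\sum_{B\in\mathcal B_z}Y_B .$$
Put $\lambda_{i+1}=\lambda_i/(\beta+\eta_i)$ and $x=4\lambda_ig_m|G|/\eta_i$. By convexity,
$$E\phi\big(\lambda_{i+1}(X_G(J)-D_G)\big)\le\phi(x)+\operatorname{avg}_zE\phi\Big(\lambda_i\sum_{B\in\mathcal B_z}Y_B\Big). \tag{10}$$
We have $g_m\le\sigma(\eta_i\ell_i)^{-1/2}$, $|G|\le2\ell_i$ and $\ell_i/\bar\ell\le2^{-(N-i)}$. Therefore $x\le8a\le1$ and
$$\phi(x)\le x^3\le256\,a^3\,\frac{|G|}{\bar\ell}\Big(\frac{\ell_i}{\bar\ell}\Big)^{1/2}\eta_i^{-9/2}\le256\,a^3\,2^{-(N-i)/8}\,\frac{|G|}{\bar\ell}.$$
By (8), (9) and (6) with $v=a^2|G|/\bar\ell$, the last term of (10) is at most $(\tau_i+Ca^32^{-(N-i)/2})|G|/\bar\ell$. Thus (9) holds at level $i+1$ with $\tau_{i+1}=\tau_i+Ca^32^{-(N-i)/8}$. These increments sum to at most $C'a^3$, so a small absolute $a$ keeps every $\tau_i\le a^2$.

Since $\sum_i\eta_i\le C$, we have $\lambda_N\ge\lambda_0/C$. By (5), $d_N\le C\psi(\ell_0)/\ell_0$.

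*Step 3: the top scale.* Cut $[1,n]$ into consecutive blocks of length $m=\lfloor\ell_N\rfloor\ge\bar\ell/4$, the last possibly shorter. Sorting them by index modulo 4 gives four $m$-separated families. Let $D$ be the sum of the four variables $D(\mathcal B)$. Then $ED\le n(d_N+2\delta_m)\le Cn\psi(\ell_0)/\ell_0$, and $n/\ell_0\le\sigma\sqrt{np}$.

By (8) and (9), $Ee^{\lambda_NY_B}\le e^{2|B|/\bar\ell}$. So in each family $E\exp(\lambda_N\sum_BY_B)\le e^{2p}$. Also $4g_mn\le8\sigma\sqrt{np}$. The lemma follows from (7) and Hölder's inequality over the four families. ∎

We now set up the chaining. Let $h_0=1$ and $\Pi_0=\{0,1\}$. For $r\ge1$ let $h_r=2^{-2^r}$, and let $\Pi_r$ consist of $0$, $1$ and the points $\min\{x\in[0,1]:x+Q[0,x]\ge kh_r\}$, $k\ge1$, whenever defined. These sets are nested and $|\Pi_r|\le C/h_r$. For $r\ge1$, each open cell between neighboring points has length and $Q$-measure at most $h_r$.

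Let $\mathcal J_r$ be the family of open subintervals of cells of $\Pi_r$. By Lemma 1 with $i=2^{r-1}$, Lemma 2 applies to $\mathcal J_r$ with $h=h_r$ and
$$\sigma=\sigma_r=C\Big(h_r^{1/4}+\sum_{j\ge2^{r-1}}b_j\Big),\qquad r\ge1 .$$
It applies to $\mathcal J_0$ with a large constant $\sigma_0$. By (4),
$$\sum_r2^{r/2}\sigma_r<\infty. \tag{11}$$
Let $\alpha_r=2^{-r/2}\sigma_r/h_r\ge1$ and $\Psi(y)=\sum_r2^{r/2}\sigma_r\psi(\alpha_ry)$. By (11), the second bound in (5) also holds for $\Psi$.

Let $\underline x_r\le x\le\bar x_r$ be the nearest points of $\Pi_r$ on either side of $x$, and define
$$\omega_r(f)=\sup_x\max\{f(\underline x_r)-f(x),\,f(x)-f(\bar x_r)\}.$$
This functional is nonnegative and sublinear, and $\omega_0(R_A)=\|R_A\|$ almost surely. Moreover,
$$\sup_x|f(x)-f(\underline x_r)|\le\omega_r(f)+\max_x|f(\bar x_r)-f(\underline x_r)|. \tag{12}$$

**Lemma 3.** *(a) There are finite numbers $\epsilon_r\to0$ such that $E\omega_r(R_A)\le\epsilon_r\sqrt{|A|}$ for all $r\ge0$ and all finite $A\subset\mathbb Z$.*

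*(b) If $p\ge1$ and $\mathcal A$ is a family of at most $e^{2p}$ subsets of $[1,n]$, then*
$$P\Big(\max_{A\in\mathcal A}\|R_A\|>C\sqrt{np}\Big)\le Ce^{-p}+C\Psi\big(\sqrt{n/p}\big).$$

*Proof.* Let $M_k(A)$ be the maximum of $X_A(J)^+$ over those $J\in\mathcal J_k$ with endpoints in $\Pi_{k+1}$. There are at most $e^{C2^k}$ such intervals. Almost surely no $U_t$ lies in $\bigcup_k\Pi_k$. Hence, for $N>r$,
$$R_A(\underline x_r)-R_A(x)\le\sum_{k=r}^{N-1}X_A\big((\underline x_k,\underline x_{k+1})\big)+|A|h_N .$$
The same bound holds for $R_A(x)-R_A(\bar x_r)$, with the intervals $(\bar x_{k+1},\bar x_k)$. Therefore $\omega_r(R_A)\le\sum_{k\ge r}M_k(A)$.

Lemma 2 with $p=2^k$ and Jensen's inequality give $EM_k(A)\le C2^{k/2}\sigma_k\sqrt{|A|}$. With (11), this proves (a).

For (b), apply Lemma 2 to $[1,n]$ and $\mathcal J_k$, with $2^kp$ in place of $p$, and call the remainder $D_k$. By a union bound,
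$$\max_{A\in\mathcal A}M_k(A)\le D_k+C2^{k/2}\sigma_k\sqrt{np}$$
outside an event of probability $e^{-2^kp}$. Also $\sum_kED_k\le C\sqrt{np}\,\Psi(\sqrt{n/p})$. Sum over $k$ and apply Markov's inequality. ∎

Let $W_n(\ell)$ be the maximum of $\|R_B\|$ over blocks $B\subset[1,n]$ with $|B|\le\ell$, and let $W_n=W_n(n)$. The next proof adapts the device of bounding the smaller of two increments (Billingsley, 1968, Section 12).

**Lemma 4.** *(a) The variables $W_n^2/n$ are uniformly integrable.*

*(b) $\lim_{\epsilon\to0}\limsup_nEW_n(\epsilon n)^2/n=0$.*

*(c) There is a constant $C_1$ such that, for all $n,p\ge1$,*
$$P(W_n>C_1\sqrt{np})\le C\big(e^{-p}+\Psi(\sqrt{n/p})+\psi(\sqrt n)\big).$$

*Proof.* Let $m=2^j$ with $8m<n$. Let $W(B)$ be the maximum of $\|R_{B'}\|$ over subblocks $B'$ of $B$. Define $W'(B)$ in the same way, with $U_{tm}$ in place of $U_t$. Shifting $x$ by $\pm g_m$ shows that
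$$|W(B)-W'(B)|\le g_m|B|+\chi_B,\qquad\text{where }\chi_B=\sum_{t\in B}\chi_{tm}. \tag{13}$$
For $0\le k\le n/m$ let $B_k=(km,(k+2)m]$, and put
$$\Xi_j=2mg_m+\max_{7\le k'-k\le15}\min\{W'(B_k),W'(B_{k'})\},\qquad\Delta_j=\max_k\chi_{B_k}.$$

Take a block in $[1,n]$ with length in $(8m,16m]$. Its first $m$ sites lie in some $B_k$ and its last $m$ sites in some $B_{k'}$, with $7\le k'-k\le15$. Remove whichever of these two pieces has the smaller norm. At most eight removals reduce the length to $8m$ or less. By (13), $W_n(16m)\le W_n(8m)+8(\Xi_j+\Delta_j)$. Since $\|R_B\|\le|B|$, iteration gives, for $\ell\le n$ and $j_0\ge0$,
$$W_n(\ell)\le Z_n+8\sum_{2^{j+3}<\ell}\Xi_j,\qquad Z_n=2^{j_0+3}+8\sum_{j\ge j_0,\ 2^{j+3}<n}\Delta_j. \tag{14}$$
We have $\Delta_j\le2^{j+1}$ and $E\Delta_j\le Cn\delta_{2^j}$. Thus
$$E\Big(\sum_{j\ge j_0}\Delta_j\Big)^2\le2\sum_{j\ge j_0}E\Delta_j\sum_{i\le j}2^{i+1}\le Cn\sum_{j\ge j_0}2^j\delta_{2^j}.$$
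Choose $2^{j_0}$ of order $n^{1/4}$. Then $\|Z_n\|_2=o(\sqrt n)$ by (4).

For $d=1,2$ let $\mu_d=1+\max_{l\le n}\|W_l\|_d/\sqrt l$, which is finite. By (13) and (4), $\|W'(B_k)\|_d\le C\mu_d\sqrt m$. The two variables in each minimum are independent, and $\min(x,y)^{2d}\le x^dy^d$. Hence $\|\Xi_j\|_{2d}\le C\mu_d(n/m)^{1/(2d)}\sqrt m$, that is,
$$\|\Xi_j\|_2\le C\mu_1\sqrt n,\qquad\|\Xi_j\|_4\le C\mu_2\sqrt n\,(2^j/n)^{1/4}. \tag{15}$$
In (14), use the second bound when $2^j\le\epsilon n$ and the first otherwise. Doing this for every sample size up to $n$ gives
$$\mu_2\le C+C\epsilon^{1/4}\mu_2+C\mu_1\log(2/\epsilon).$$
A small fixed $\epsilon$ yields $\mu_2\le C\mu_1$.

Next cut $[1,n]$ into at most $k$ consecutive blocks $G_i$ of length $\lceil n/k\rceil$, the last possibly shorter. Then
$$W_n\le2\max_i\|R_{G_1\cup\dots\cup G_i}\|+2W_n(n/k). \tag{16}$$
By Lemma 3(a), (14) and (15), $\mu_1\le Ck+Ck^{-1/4}\mu_1$. A large fixed $k$ shows that $\mu_1$ and $\mu_2$ are bounded in $n$.

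Now (14) and (15) give (b). They also bound $W_n/\sqrt n$ by the sum of a term tending to zero in $L^2$ and a term bounded in $L^4$. This gives (a).

For (c), take $k=\lceil e^p\rceil$ in (16) and apply Lemma 3(b) to the first term. For the second, use (14) with $\sqrt n\le2^{j_0}<2\sqrt n$. By (15), the sum of the $\Xi_j$ exceeds $\sqrt n$ with probability at most $C/k$. By Markov's inequality and (5), the sum of the $\Delta_j$ exceeds $\sqrt n$ with probability at most $C\psi(\sqrt n)$. ∎

### Proof of Theorem 1

*The Gaussian limit.* Lemma 1, applied to $(0,x)$, $(0,y)$ and $(x,y)$, shows by polarization that $\Gamma$ exists. On the uniform scale it equals $\lim_n\operatorname{Cov}(R_n(x),R_n(y))/n$.

Put $G_T(x,u)=R_{\lfloor uT\rfloor}(x)/\sqrt T$ and fix finitely many values of $x$. By Lemma 4(b), the resulting vector process in $u$ is tight and its limit points are continuous. They have stationary increments.

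They also have independent increments. For time intervals separated by gaps of at least $4\epsilon$, replace $U_t$ by $U_{tm}$ with $m=\lceil\epsilon T\rceil$. For large $T$ this makes the increments independent, at an $L^1$ cost of at most $2\sqrt T\rho_m\to0$ per coordinate. Continuity of the limit removes the gaps.

By Fact B, every limit point is a Brownian motion with drift. By Lemma 4(a), the drift is zero and the covariance is $\Gamma$. So the finite-dimensional distributions converge.

For equicontinuity, Lemma 4(b) reduces the problem to finitely many values of $u$. For each of them, apply (12) to $G_T(\cdot,u)$. The first term has mean at most $\epsilon_r$. The second converges in law to the largest absolute value of at most $C/h_r$ centered Gaussian variables with variances at most $\sigma_r^2$. That maximum has mean at most $C2^{r/2}\sigma_r$, which tends to zero by (11). By Fact A, $G_T$ converges weakly to a continuous process $\mathcal G$.

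*The weights.* We have
$$\sqrt TK_T=\max_{1\le t<T}\frac{\|R_t-(t/T)R_T\|}{\sqrt T\,q(t/T)}. \tag{17}$$
On $\epsilon\le t/T\le1-\epsilon$ the continuous mapping theorem applies. We show that the range $t\le\epsilon T$ is negligible as $\epsilon\to0$, uniformly in $T$. The other end is treated identically, by stationarity and because $W_n$ is a maximum over all blocks.

Put $P_k=2^kq^2(2^{-k-1})$. For large $k$ and $u\in[2^{-k-2},2^{-k-1}]$ we have $q^2(u)/(u(1-u))\le8P_k$. So (1) gives $\sum_ke^{-cP_k}<\infty$ for all $c>0$. In particular $P_k\to\infty$ and $u/q(u)\to0$ as $u\to0$. This disposes of the term $(t/T)R_T$.

Fix $\eta>0$, and choose $k_*$ with $\eta P_k\ge1$ for $k\ge k_*$. For these $k$ define
$$p_k=\min_{i\ge k_*}2^{|i-k|/2}\eta P_i .$$
Then $1\le p_k\le\eta P_k$, $p_{k+1}\ge p_k/\sqrt2$ and $\sum_ke^{-p_k}\le C\sum_ie^{-\eta P_i}<\infty$.

Let $n_k=\lfloor2^{-k}T\rfloor$, keeping only those $k$ with $n_k\ge1$. For large $k$ and $2^{-k-1}T<t\le2^{-k}T$,
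$$\frac{\|R_t\|}{\sqrt T\,q(t/T)}\le\sqrt\eta\,\frac{W_{n_k}}{\sqrt{n_kp_k}} .$$
Both $\sqrt{n_k}$ and $y_k=\sqrt{n_k/p_k}$ decrease by a factor of at least $2^{1/4}$ at each step. Fix $y\ge1$. When $y_k\ge y$, use Lemma 4(c) and (5). When $y_k<y$, Chebyshev's inequality gives
$$P(W_{n_k}>C_1\sqrt{n_kp_k})\le C/p_k\le Cy/\sqrt{n_kp_k}.$$
Summing over $k\ge k_0$, for large $k_0$ we get
$$P\Big(\max_{t\le2^{-k_0}T}\frac{\|R_t\|}{\sqrt T\,q(t/T)}>C_1\sqrt\eta\Big)\le C\sum_{k\ge k_0}e^{-p_k}+C\sum_{m>y/2}\delta_m+\frac{Cy}{\min_{k\ge k_0}\sqrt{p_k}} .$$
The right side does not involve $T$. It tends to zero when first $k_0\to\infty$ and then $y\to\infty$. Since $\eta$ is arbitrary, the ends of (17) are negligible.

By the portmanteau theorem on compact subintervals, the same holds for the weighted Gaussian process. This proves (3) and the finiteness of $\Lambda_q$. ∎

### Proof of Theorem 2

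Let $t_0=\lfloor T/2\rfloor$ and $a_t=\mathbf 1\{t\le t_0\}-t_0/T$, so that $\sum_{t=1}^Ta_t=0$. Put
$$H_T(s)=T^{-1/2}\sum_{t=1}^Ta_t\mathbf 1\{S_t\le s\}.$$
Since $\sqrt TK_T\ge\sup_s|H_T(s)|/q(t_0/T)$, it suffices to make this supremum tend to infinity in probability. In both constructions $S_{tm}$ is a function of $\varepsilon_{t-m},\dots,\varepsilon_t$, so the second property of Definition 1 holds.

**Case 1: $\sum\delta_m=\infty$.** We use long runs, in the spirit of the counterexample of Doukhan, Massart and Rio (1994). We may assume $\delta_1\le1$. Let $\varepsilon_t=(V_t,N_t)$ have independent components, with $V_t$ uniform on $[0,1]$ and
$$P(N_t=k)=\frac{\delta_k-\delta_{k+1}}{2k}\qquad(k\ge1).$$
The remaining mass of $N_t$ is at $0$. Then $EN_0^2=\frac12\sum\delta_k=\infty$.

Let $\pi(t)=\min\{v\le t:v+N_v\ge t\}$ and $S_t=V_{\pi(t)}$. For $m\ge0$,
$$P(\pi(t)<t-m)\le E(N_0-m)^+\le\delta_{m+1}/2 .$$
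So $S_t$ is well defined and uniform. Restricting the minimum to $v\ge t-m$ gives the required $S_{tm}$.

Call $v$ *fresh* if $\pi(v)=v$. This event has probability at least $1/2$ and is independent of $N_v$. For fresh $v$, the set $\{t:\pi(t)=v\}$ is $[v,v+N_v]$.

Fix $k$ and condition on $(N_t)$. The fresh $v\in[1,t_0-k]$ with $N_v\le k$ contribute to $H_T(1/2)$ independent fair signs multiplied by $a_1(N_v+1)/(2\sqrt T)$. These signs are independent of the rest of $H_T(1/2)$. By the ergodic theorem and Lindeberg's theorem, their weighted sum is asymptotically normal with variance at least $E[N_0^2;N_0\le k]/64$. Therefore
$$\limsup_TP(|H_T(1/2)|\le M)\le CM\,E[N_0^2;N_0\le k]^{-1/2}.$$
The right side tends to zero as $k\to\infty$.

**Case 2: $\sum\gamma_m^\theta\sqrt{\log m/m}=\infty$.** Let $\lambda=3^{-1/\theta}\le1/3$ and $m_k=\min\{m\ge1:\gamma_m\le\lambda^k\}$. If $\lambda^k<\gamma_m\le\lambda^{k-1}$, then $m<m_k$ and $\gamma_m^\theta\le3^{1-k}$. Grouping terms in this way shows that $\sum_k3^{-k}\sqrt{m_k\log m_k}=\infty$.

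It follows that $\sum_k3^{-k}\sqrt{km_k}=\infty$, since convergence would force $\log m_k=O(k)$. Put
$$B_r=(2^r,2^{r+1}]\cap\mathbb Z,\qquad\beta_r=\sum_{k\in B_r}3^{-k}\sqrt{m_k}.$$
With $\mathcal R$ equal to either the even or the odd positive integers,
$$\sum_{r\in\mathcal R}2^{r/2}\beta_r=\infty. \tag{18}$$
Call the positions in $\bigcup_{r\in\mathcal R}B_r$ *active*.

*The marginal.* For $d\in\{-1,0,1\}^{\mathbb N}$ let $\Phi(d)=\frac12+\sum_{k\ge1}d_k\lambda^k\in[0,1]$. This map is nondecreasing in the lexicographic order. Distinct prefixes of length $k$ give partial sums at least $\lambda^k$ apart, and the tails are at most $\lambda^k/2$ in size. So an interval of length $\lambda^k$ meets the images of at most three cylinders of length $k$. With i.i.d. uniform digits, the distribution function $F$ of $\Phi(d)$ therefore has $w(x)\le9x^\theta$.

*The process.* Let $\varepsilon_t$ consist of such a digit sequence $d_t$ and independent standard normal variables $\xi_t^v$, one for each finite word $v$. Put
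$$\zeta^v_{t,k}=\operatorname{sign}(\xi^v_t+\dots+\xi^v_{t-m_k+1}).$$
Let $k$ be the first active position with $d_{t,k}\ne0$, say $k\in B_r$. Let $v$ be the prefix of $d_t$ of length $2^r$. Replace the digit $d_{t,k}$ by $\zeta^v_{t,k}$, and let $S_t$ be the value of $\Phi$ at the modified sequence.

Given $k$ and the other digits, one fair sign has replaced another. So $S_t$ has distribution function $F$.

Define $S_{tm}$ in the same way, but insert $0$ instead when $m_k>m$. The error is then $\lambda^k<\gamma_m$, and otherwise it is zero. So Definition 1 holds, even with $\delta_m=0$.

*Divergence.* Let $e$ be a digit sequence that vanishes at all active positions and may depend on $\xi=(\xi_t^v)$. Write $e_{(r)}$ for its prefix of length $2^r$.

The replacement affects the comparison of $d_t$ with $e$ only when they first differ at an active position $k$, which has probability $2\cdot3^{-k}$. Ties have conditional probability zero. Therefore
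$$E[H_T(\Phi(e))\mid\xi]=\sum_{r\in\mathcal R}Y_T^{e_{(r)}},\qquad Y_T^v=-T^{-1/2}\sum_{t=1}^Ta_t\sum_{k\in B_r}3^{-k}\zeta^v_{t,k}\quad(|v|=2^r). \tag{19}$$
Given $\xi$, the $S_t$ are independent, so the conditional variance of $H_T(\Phi(e))$ is at most 1. It remains to make (19) tend to infinity.

The $Y_T^v$ are independent and symmetric. By the central limit theorem for bounded finitely dependent sequences, $Y_T^v\to N(0,s_r^2/4)$ in law, where $s_r^2$ is the long-run variance of $\sum_{k\in B_r}3^{-k}\zeta_{t,k}^v$. The long-run covariance of this sequence with $\xi^v_t$ is $\sqrt{2/\pi}\,\beta_r$. By the Cauchy–Schwarz inequality, $s_r\ge\sqrt{2/\pi}\,\beta_r$.

Construct $e$ successively over $r\in\mathcal R$. Among the $N_r=3^{2^{r-1}}$ choices of digits on the inactive block $B_{r-1}$, take one that maximizes $Y_T^{e_{(r)}}$. Set all other digits to zero.

The terms of (19) are now independent, and the term with index $r$ is a maximum of $N_r$ independent copies of $Y_T^v$. It is negative with probability at most $2^{-N_r}$. Let the $Z_r$ be independent maxima of $N_r$ standard normal variables. For all $M$ and $r_0$,
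$$\liminf_TP\Big(\sum_{r\in\mathcal R}Y_T^{e_{(r)}}>M\Big)\ge P\Big(\sum_{r\in\mathcal R,\ r\le r_0}s_rZ_r/2>M\Big)-\sum_{r>r_0}2^{-N_r}.$$
By the Borel–Cantelli lemma, $Z_r\ge\sqrt{\log N_r}\ge2^{(r-1)/2}$ for all large $r$, almost surely. By (18), the right side tends to 1 as $r_0\to\infty$. ∎

### Proof of Theorem 3

Let $B_t$ be the circular block of length $L$ starting at $t$, and let $t_1,t_2,\dots$ be the bootstrap starting points. Put
$$Z_i=R_{B_{t_i}}-(L/T)R_T,\qquad G^*_T(x,u)=T^{-1/2}\sum_{i\le uT/L}Z_i(x).$$
Given the data, the $Z_i$ are i.i.d. and centered. Their norms, and those of the centered incomplete blocks, are at most $2W_T(L)+(L/T)\|R_T\|$. By Lemma 4 this is $o_P(\sqrt T)$. Hence $\sqrt TK_T^*$ differs by $o_P(1)$ from
$$\max_t\ \|G_T^*(\cdot,t/T)-(t/T)G^*_T(\cdot,1)\|/q(t/T).$$

*Covariances.* We have
$$L^{-1}E^*Z_1(x)Z_1(y)=\frac1T\sum_{t=1}^T\frac{R_{B_t}(x)R_{B_t}(y)}L-\frac L{T^2}R_T(x)R_T(y).$$
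The last term and the wrapped blocks contribute $O(L/T)$ in $L^1$. The other summands have a common mean, which tends to $\Gamma(x,y)$.

To see that their average concentrates, Lemma 4(a) lets us replace the product by a bounded Lipschitz function of $(R_{B_t}(x),R_{B_t}(y))/\sqrt L$. Replacing each $U_v$ by $U_{vL}$ then costs $O(\sqrt L\rho_L)=o(1)$ in $L^1$. The new summands are independent at lags of at least $4L$, so their average has variance $O(L/T)$.

Thus the conditional covariance tends to $\Gamma$ in probability. By Fact C, for finitely many $x$ the process $G_T^*(x,\cdot)$ converges conditionally in law, in probability, to $\mathcal G(x,\cdot)$.

*Oscillation in $x$.* Let $k=\lfloor T/L\rfloor$, and let $N_t$ count how many of the first $k$ resampled blocks contain $t$. This count is independent of the data and binomial with mean at most 1, so $P(N_t\ge l)\le1/l!$. As in the multiplier inequality (van der Vaart and Wellner, 1996, Lemma 2.9.1), decompose into layers:
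$$\sum_{i\le k}Z_i=\sum_{l\ge1}R_{\{t:N_t\ge l\}}-(kL/T)R_T .$$
Lemma 3(a) holds for arbitrary finite sets. Therefore
$$E\,\omega_r(G_T^*(\cdot,1))\le\epsilon_r\sum_{l\ge1}(l!)^{-1/2}+E\,\omega_r(-R_T/\sqrt T).$$
By Theorem 1 and Lemma 4(a), the right side tends to zero as $T\to\infty$ and then $r\to\infty$. Since $\omega_r$ is convex, Doob's inequality shows that $\sup_u\omega_r(G^*_T(\cdot,u))$ tends to zero in probability in the same order of limits.

The second term of (12), maximized over $u$, involves only finitely many $x$. It converges to the corresponding oscillation of $\mathcal G$, which vanishes as $r\to\infty$ by continuity. So $G_T^*$ is uniformly approximated by its values on $\Pi_r$, and the first assertion follows.

If $\Gamma\not\equiv0$, Fact D shows that $\Lambda_q$ has a continuous distribution function $H$. The conditional distribution function of $\sqrt TK_T^*$ then converges uniformly to $H$, in probability. Hence $P^*(K_T^*>K_T)=1-H(\sqrt TK_T)+o_P(1)$, which is asymptotically uniform by (3). ∎

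### Results Used Without Proof

**Fact A** (van der Vaart and Wellner, 1996, Section 1.5). Bounded processes on $[0,1]^2$ that converge in finite-dimensional distribution and are asymptotically uniformly equicontinuous in probability converge weakly in $\ell^\infty([0,1]^2)$ to a process with continuous paths.

**Fact B** (Lévy). A continuous $\mathbb R^d$-valued process that starts at zero and has stationary independent increments is a Brownian motion with drift, possibly degenerate.

**Fact C** (Donsker–Prokhorov). Consider a triangular array of centered random vectors, i.i.d. within rows, whose norms are bounded by numbers tending to zero. If the covariance matrix of the row sum converges, then the partial sum process converges weakly to Brownian motion with that covariance.

**Fact D** (Tsirelson, 1975). The norm of a centered Gaussian element of a separable Banach space has a continuous distribution function, unless the element is almost surely zero.
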